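# Worst-Case Privacy Limits in Bipartite Networks with Given Group Sizes under Active Fingerprinting Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies what the group sizes of a bipartite network guarantee about privacy when nothing is assumed about the correlation between memberships. An attacker who knows the network adaptively queries a victim, chosen uniformly from $m$ users. Responses pass through a memoryless noisy channel, and queries may be repeated. A lower bound on the expected number of queries is derived that holds for every network and depends only on the group sizes and the channel. The minimum over all networks with given sizes is then determined to first order, for vanishing error probability, in two regimes. In the first, boundedly many groups contain any fixed fraction of the users, and the average user has at least $c_0s-O(1)$ groups of size at least $me^{-s}$, for all $s\le\log m$. The minimum is then of order $\log m$, and its constant is given by a single-letter convex program. In the second, the group-size distribution converges together with its mean, and the average user has more than two groups. The minimum is then linear in $m$, with an explicit constant. For Zipf-distributed sizes, some networks are deanonymized with $\Theta(\log m)$ queries, although every attack with a fixed query order needs $\exp(\Omega(\sqrt{\log m}))$.

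## I. Introduction

Bipartite graphs record which users join which groups, visit which websites, or appear at which locations. In an active fingerprinting attack, an attacker who knows the graph questions an anonymous victim about one group at a time and compares the noisy answers with the graph. Wondracek et al. [2] demonstrated such an attack using browser history sniffing. Shirani, Garg and Erkip gave an information-theoretic model [3]. They also introduced the information threshold strategy, with a converse for networks whose edges are independent and identically distributed [4]. The strategy was extended to preferential attachment and block models in [5].

Our starting point is the work of Shariatnasab, Shirani and Anwar [1], who studied how the *group sizes* affect privacy. They generate power-law sizes by a popularity-based process and propose the augmented information threshold strategy (A-ITS), which queries groups from largest to smallest. They obtain sufficient conditions for its success, and their simulations show a query count that grows linearly with the population.

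These analyses rely on fingerprints being independent, or nearly so, across groups. Real memberships can be strongly dependent: a club may lie inside a university, which lies inside a city. The dependence is hard to model, whereas the sizes are often public. We therefore ask: *how many queries do the group sizes force on the attacker, whatever the dependence between memberships?* The answer is the strongest privacy guarantee that can be deduced from the sizes.

Noiseless search with size-limited questions goes back to Katona [6]; see [7] for recent adaptive results and [8] for small families of questions. Here every group has its own size, responses are noisy, and the groups are fixed before the noise is seen. The last point is the main difficulty. Feedback schemes such as [9] choose a new set after each response, and a network has too few memberships to offer all these sets. The contributions of this work are the following.

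- We prove a non-asymptotic lower bound for every network and every adaptive attack (Theorem 1).
- We show that it is tight to first order when few groups are very large and the average user has enough memberships at every scale (Theorem 2). The least private networks are hierarchies of superposition codes.
- We find the exact first-order limit for sparse networks with more than two memberships per user (Theorem 3). The lower bound applies to the model of [1] and shows that the linear growth observed there is unavoidable.
- We show that on Zipf-sized networks, attacks with a fixed query order, including A-ITS, can be worse than the optimum by more than any power of $\log m$ (Corollary 2).

Several tools are borrowed. We use DeGroot's measure of information [10], superposition coding [11], and an identity of the same type as the conservation law for directed information [12]. Concave value functions arise from free information as in [13], [14], and costly decoder-side observations were studied in [15]. Theorem 3 uses one-sided sequential tests [16], as does quickest search [17]. To our knowledge, the worst-case problem, its single-letter solution and the matching construction are new.

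*Notation:* Logarithms are natural, $h$ is the binary entropy function, $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The total mass of a measure $\nu$ is $|\nu|$. We write $L=\log m$.

## II. Group Sizes, Query Cost, and Layered Fingerprints

### A. Networks with Given Group Sizes

**Definition 1 (Network and Size Profile).** A network consists of groups $\mathcal R_1,\dots,\mathcal R_n\subseteq[m]$, with sizes $d_1\ge\dots\ge d_n$. Put $p_j=d_j/m$ and

$$\Lambda(s)=\sum_{j:\,p_j\ge e^{-s}}p_j,\qquad 0\le s\le L .$$

Thus $\Lambda(s)$ is the average number of groups of size at least $me^{-s}$ to which a user belongs.

### B. The Query Cost of a Membership Budget

Fix distributions $W_0\ne W_1$ on a finite alphabet. A query of a bit $R$ returns an independent sample from $W_R$. Let $C_W$ be the capacity of this channel, and $\Delta_W$ the total variation distance between $W_0$ and $W_1$.

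Suppose that $R=1$ has probability $\pi$, and let $\pi'$ be the random posterior after one query. For $a\in(0,1)$ define

$$I(\pi)=h(\pi)-\mathbb Eh(\pi'),\qquad G(\pi,a)=\min\{\pi(1-a),\,a(1-\pi)\},\qquad B(\pi,a)=G(\pi,a)-\mathbb EG(\pi',a).$$

The information $I(\pi)$ is strictly concave and has its maximum $C_W$ at a point $q^*$. The quantity $G(\pi,a)$ is the Bayes risk of guessing $R$ when a miss costs $1-a$ and a false alarm costs $a$. So $B\ge0$ is the risk removed by one query.

Consider any process in which a bit with prior $p$ is sometimes queried, while other observations arrive in between. Let $\nu(A)$ be the expected number of queries of the bit made when its posterior lies in $A$. The posterior $\pi_t$ is a martingale, so $G(\pi_t,a)$ is a nonnegative supermartingale. Its expected drop at a query is $B(\pi_{t-1},a)$. Hence

$$\int B(\pi,a)\,\nu(d\pi)\le G(p,a)\le p(1-a)\qquad\text{for all }a\in(0,1).\tag{1}$$

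This holds however the other observations are correlated with the bit. It suggests the following definition.

**Definition 2 (Query Cost Function).** For $c>0$, let

$$T(c)=\inf\Big\{|\nu| :\ \int I\,d\nu\ge1,\quad \int B(\pi,a)\,\nu(d\pi)\le c(1-a)\ \text{ for all }a\in(0,1)\Big\},\tag{2}$$

where $\nu$ ranges over finite measures on $[0,1]$. Put $T(0)=\infty$.

We will see that $T(c)$ is the least number of queries per nat when each user has $c$ memberships per nat.

**Proposition 1 (Properties of the Query Cost).**

1. $T$ is finite, convex and non-increasing on $(0,\infty)$.
2. $T(c)\ge1/C_W$, with equality if and only if $c\ge c^*:=q^*\Delta_W/C_W$.
3. For all $z\in(0,1]$, $\;1\le zT(c)+c\log(1/z)$. In particular, $T(c)\ge ce^{1/c-1}$ for $c\le1$.
4. Suppose that responses are binary, $W_0(1)=0$ and $W_1(1)=\eta\in(0,1]$. For $c\le c^*$, $\;T(c)=1/I(q)$, where $q\le q^*$ solves $\eta q/I(q)=c$.

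The proof is in Appendix A.

### C. Layered Fingerprint Codes

To attain (2), the attacker must receive side information that moves each posterior to the values at which queries are most useful. This side information has to be built into the network, so it cannot depend on the responses. We show that a stream of very weak observations is enough.

**Definition 3 (Protocol).** Let $R$ be Bernoulli($p$) and let $\gamma>0$. A *hint* is an independent observation of $R$ through a binary symmetric channel with likelihood ratio $e^{\pm\gamma}$. A *protocol* is a finite decision tree in which each node queries $R$, takes a hint, or stops. Its *cost* $t$ is the expected number of queries. Its *yield* $i$ is the expected sum of $I(\pi)$ over the queries, where $\pi$ is the current posterior. Hints have no cost and no yield.

**Proposition 2 (Weak Hints Suffice).** For $c,\delta>0$ there are finitely many protocols, with parameters $(p_b,t_b,i_b)$, and weights $v_b>0$ such that

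$$\sum_b v_bp_b<c+\delta,\qquad \sum_b v_bt_b<T(c)+\delta,\qquad \sum_b v_bi_b>1 .$$

The proof is in Appendix B. The hints can be supplied by the layers of a superposition code, which gives the next result.

**Proposition 3 (Low-Weight Codes with Adaptive Reading).** For $c,\delta>0$ there are $A_1,\chi>0$ with the following property. For every large integer $K$, with $\ell=\log K$, there are $K$ binary words of a common length at most $A_1\ell$, each with at most $(c+\delta)\ell$ ones. There is also an adaptive reader that makes at most $(T(c)+\delta)\ell$ noisy queries of the positions of an unknown word. For each word, the reader names it with error probability at most $e^{-\chi\ell}$.

The proof is in Appendix C.

**Remark 1.** Take a binary symmetric channel with crossover probability $\eta<1/2$. Query a bit whenever its posterior is $1/2$, and otherwise take hints. As $\gamma\to0$, the posterior returns to $1/2$ after a query with probability $2\eta$. Each bit is thus queried $1/(1-2\eta)$ times on average, always at full capacity. This uses $c^*=(1-2\eta)/(2C_W)$ memberships per nat, while a random code read once per position uses $1/(2C_W)$.

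## III. Attack Strategies and Worst-Case Performance Limits

### A. Attack Scenario

**Ground truth and scanned graph:** The network $\mathcal G$ is arbitrary and known to the attacker. The lower bounds below therefore also hold for noisy scans.

**Victim:** The victim $M$ is uniform on $[m]$.

**Query responses:** A query of group $j$ returns a sample from $W_1$ if $M\in\mathcal R_j$, and from $W_0$ otherwise. As in the response model of [1], responses are conditionally independent given $M$. Groups may be queried repeatedly.

**Definition 4 (Worst-Case Privacy Limit).** An attack chooses queries adaptively, possibly at random, stops after $Q$ queries, and names a user. Put $\overline Q=\mathbb EQ$. Let $Q^*_\epsilon(\mathcal G)$ be the infimum of $\overline Q$ over attacks with error probability at most $\epsilon$. The worst-case privacy limit is

$$Q^\circ_\epsilon=\min\{Q^*_\epsilon(\mathcal G):\ \mathcal G\text{ has group sizes exactly }d_1,\dots,d_n\}.$$

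We write $Q^\circ\sim x_m$ if $\lim_{\epsilon\to0}\limsup_{m\to\infty}|Q^\circ_\epsilon/x_m-1|=0$.

### B. A Converse for Every Network

Two constraints limit an attack. Each group obeys (1). In addition, a group of size $me^{-s}$ is of little use until about $s$ nats are known about the victim.

**Theorem 1 (Converse from Group Sizes).** Consider any network and any attack with error probability at most $\epsilon$ and $\overline Q<\infty$. Let $0<s_1<\dots<s_r\le L$. Put $w_1=\Lambda(s_1)$ and $w_k=\Lambda(s_k)-\Lambda(s_{k-1})$ for $k\ge2$. There are $i_1,\dots,i_r\ge0$ such that

$$\overline Q\ge\sum_{k=1}^r i_k\,T(w_k/i_k),\qquad \sum_{l\le k}i_l\ge(1-\epsilon)s_k-r\log(1+\overline Q)-2\quad\text{for all }k\le r .$$

Terms with $i_k=0$ are read as zero.

The proof is in Appendix D. Taking $r=1$ and using Proposition 1(3) with $z=1/(1+\overline Q)$ gives a simple consequence.

**Corollary 1.** For every network, every attack with error probability at most $\epsilon$, and every $0<s\le L$,

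$$\log(1+\overline Q)\ge\frac{(1-\epsilon)s-3}{1+\Lambda(s)} .$$

### C. The Logarithmic Regime

Corollary 1 shows that a fast attack needs a supply of memberships at every scale. We consider sequences of size profiles, indexed by $m\to\infty$, that satisfy two conditions.

- **(A1)** There are constants $c_0>0$ and $C_0\ge0$ with $\Lambda(s)\ge c_0s-C_0$ for all $0\le s\le L$.
- **(A2)** For each $\delta>0$, the number of groups with $d_j>\delta m$ is bounded in $m$.

Define

$$\Gamma=\inf\Big\{\int_0^LT(c(s))\,ds:\ c\ge0,\quad\int_0^sc(y)\,dy\le\Lambda(s)+C_0\ \text{ for all }s\le L\Big\}.\tag{3}$$

Here $c(s)$ is the rate at which memberships are spent once $s$ nats are known. Memberships in large groups can be saved for later, but those in small groups cannot be spent early. Constraints of this form also occur in energy-harvesting transmission [18]. By (A1), $L/C_W\le\Gamma\le T(c_0)L$.

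**Theorem 2 (Exact Limit in the Logarithmic Regime).** Assume (A1) and (A2). For each fixed $\epsilon\in(0,1)$,

$$\Gamma-(\zeta(\epsilon)+o(1))\log m\ \le\ Q^\circ_\epsilon\ \le\ \Gamma+o(\log m),$$

where $\zeta(\epsilon)=\inf_{0<\xi\le1}\{\epsilon T(\xi c_0)+\xi T(c_0)\}$ tends to $0$ with $\epsilon$. Hence $Q^\circ\sim\Gamma$. The lower bound does not need (A2).

The proof is in Appendix E. The extremal network splits the users recursively into classes. Within each class, the subclasses are labelled by a code from Proposition 3, and the code positions are packed into the prescribed groups.

### D. The Sparse Regime

Now suppose that, for each $k\ge1$,

$$\frac1m\sum_{j:\,d_j\ge k}d_j\to\lambda_k<\infty,\qquad\text{and}\qquad\lambda_k\to0\ \text{ as }k\to\infty.\tag{4}$$

Let $D$ be a positive integer random variable with $P(D\ge k)=\min\{1,\lambda_k\}$ for $k\ge2$. It is the limiting size of a user's group when the largest groups are used to partition the population.

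Let $X_k=\prod_{l\le k}W_1(Y_l)/W_0(Y_l)$, and let $\mathbb E_0$ denote expectation when the $Y_l$ are independent samples from $W_0$. Define

$$g(y)=\inf_\tau\mathbb E_0[X_\tau+y\tau],\qquad F(\theta)=\mathbb E\,g(\theta/D),\qquad \psi(z)=\sup_{\theta>0}\{F(\theta)-\theta z\},$$

where $\tau\ge0$ ranges over stopping times with finite mean. Put

$$\Upsilon=\frac12\int_0^\infty F'(\theta)^2\,d\theta .$$

**Theorem 3 (Exact Limit in the Sparse Regime).** Assume (4). Then $\Upsilon=\int_0^\infty\psi(z)\,dz\in(0,\infty)$, and for each $\epsilon\in(0,1)$,

$$\liminf_{m\to\infty}\frac{Q^\circ_\epsilon}m\ge\int_0^\infty(\psi(z)-\epsilon)_+\,dz>0 .$$

If also $\lambda_1>2$, then $\limsup Q^\circ_\epsilon/m\le\Upsilon$, and hence $Q^\circ\sim\Upsilon m$.

The proof is in Appendix F. Without noise, $g(y)=\min\{1,y\}$ and $\Upsilon=\frac12\mathbb E[1/\max\{D,D'\}]$, where $D'$ is an independent copy of $D$.

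## IV. Power-Law Group Sizes

We first consider power laws in which the largest group holds a constant fraction of the users.

**Corollary 2 (Rank-Size Laws).** Fix $c,\beta>0$ and $\alpha>1$. Let $m=\beta n$ and $d_j=\lfloor m\min\{1/2,\,cj^{-1/(\alpha-1)}\}\rfloor$.

1. If $\alpha>2$, then $Q^\circ\sim(\log m)/C_W$.
2. If $\alpha=2$ (Zipf's law), then $Q^\circ\sim T(c)\log m$. On every network with these sizes, an attack whose sequence of queried groups does not depend on the responses needs $\overline Q\ge\exp(\Omega(\sqrt{\log m}))$, for any fixed $\epsilon<1$.
3. If $\alpha<2$, then $Q^\circ_\epsilon\ge m^{\Omega(1)}$ for any fixed $\epsilon<1$.

*Proof.* Condition (A2) always holds. For $\alpha>2$, (A1) holds with $c_0=c^*$, so $\Gamma=L/C_W$. For $\alpha=2$, we have $\Lambda(s)=cs+O(1)$ uniformly in $s\le L$. The constant schedule $c$ is feasible for large $C_0$, and Jensen's inequality gives $\Gamma=(T(c)+o(1))L$. For $\alpha<2$, $\Lambda(L)$ is bounded and Corollary 1 applies.

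It remains to treat fixed query orders when $\alpha=2$. By Markov's inequality, the attack succeeds within $t=\lceil2\overline Q/(1-\epsilon)\rceil$ queries with probability at least $(1-\epsilon)/2$. These queries concern at most $t$ groups, chosen independently of $M$. Fano's inequality gives $\frac{1-\epsilon}2L-\log2\le\sum_{j\le t}h(p_j)=O(1+\log^2t)$. ∎

Next consider the popularity-based model of [1], with $m=\beta n$ users and $\mu n$ edges. Each new edge selects a group with probability proportional to its current size plus its initial popularity. The initial popularities are independent, and in the limit they are distributed as $\tau_0$, with $P(\tau_0=k)\propto k^{-\alpha}$.

**Corollary 3 (Popularity-Based Networks).** Fix $\alpha>2$, $\mu$ and $\beta$. Then (4) holds in probability, with $\lambda_k=\mathbb E[S;S\ge k]/\beta$. Here $S$ is Poisson with random mean $\mu\Xi/\mathbb E\tau_0$, and $\Xi$ is a standard Gamma variable with shape $\tau_0$. Every attack with error probability at most $\epsilon$, averaged over the network, has

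$$\overline Q\ge\Big(\int_0^\infty(\psi(z)-\epsilon)_+\,dz-o(1)\Big)m .$$

If $\mu>2\beta$, then with probability tending to one, some network with the same sizes has $Q_\epsilon^*\le(\Upsilon+o(1))m$.

*Proof.* The sizes follow a Pólya urn. They are therefore multinomial, with cell probabilities proportional to independent Gamma variables whose shapes are the initial popularities. Since $\mathbb E\tau_0<\infty$, the law of large numbers shows that their empirical distribution converges in probability to that of $S$. The mean size is exactly $\mu=\mathbb ES$, so (4) follows. Inequality (11) in Appendix F is linear in the error probability and can be averaged over the network. The last claim is Theorem 3. ∎

## V. Conclusion

We determined to first order the best privacy guarantee that follows from group sizes alone, in a logarithmic regime and in a sparse regime. Both results assume a uniform victim, independent noise on repeated queries, and vanishing error probability. The extremal networks are constructed, so a particular real network may be more private. For profiles outside the two regimes, including those with many groups of linear size, Theorem 1 still gives a lower bound, but we do not claim that it is tight.

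## Appendix A: Proof of Proposition 1

*Part 1.* Monotonicity is immediate, and convexity follows by averaging feasible measures. For finiteness, query a bit with prior $p$ a fixed large number of times. The resulting measure $\nu$ is finite and satisfies (1), and $\int I\,d\nu\ge h(p)/2$. After scaling, it is feasible for $c=2p/h(p)$, which tends to $0$ with $p$.

*Part 2.* The bound follows from $I\le C_W$. Since $\mathbb E\pi'=\pi$,

$$B(\pi,a)=\mathbb E(\pi'-a)_+\ \text{ for }a\ge\pi,\qquad B(\pi,a)=\mathbb E(a-\pi')_+\ \text{ for }a\le\pi .$$

So $B(\pi,a)/(1-a)$ is non-decreasing up to $a=\pi$ and non-increasing afterwards. Its maximum is $\pi\Delta_W$, because $B(\pi,\pi)=\pi(1-\pi)\Delta_W$. Thus the point mass $1/C_W$ at $q^*$ is feasible when $c\ge c^*$.

Conversely, if $T(c)=1/C_W$, then nearly optimal measures converge weakly to this point mass. The function $B(\cdot,q^*)$ is continuous, so the constraint at $a=q^*$ gives $c\ge c^*$.

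*Part 3.* We have $h(\pi)=\int_0^1\frac{G(\pi,a)}{a(1-a)}\,da$, and hence $I(\pi)=\int_0^1\frac{B(\pi,a)}{a(1-a)}\,da$. Also $B\le G\le a(1-a)$. Any feasible $\nu$ therefore satisfies

$$1\le\int_0^1\min\{|\nu|,c/a\}\,da\le z|\nu|+c\log(1/z).$$

For the second claim take $z=e^{1-1/c}$.

*Part 4.* We may assume that $\nu$ has no mass at $1$. Here $B(\pi,a)/(1-a)\le\eta\pi$, with equality for $a\ge\pi$. So the constraints on $B$ reduce to $\eta\int\pi\,d\nu\le c$. By concavity of $I$, a point mass is optimal. Finally, $q/I(q)$ is increasing and tends to $0$ as $q\to0$. ∎

## Appendix B: Proof of Proposition 2

Let $\mathcal A\subset\mathbb R^3$ be the closed convex cone generated by the triples $(p,t,i)$ of all protocols, for all $\gamma$, together with $(1,0,0)$, $(0,1,0)$ and $(0,0,-1)$. It suffices to show that $(c,|\nu|,1)\in\mathcal A$ for every $\nu$ feasible in (2). The proposition then follows by approximation and a slight rescaling.

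Suppose that this fails. By separation, there are $\omega,\theta\ge0$ such that

$$i-\theta t\le\omega p\ \text{ for every protocol},\qquad 1>\omega c+\theta|\nu| .\tag{5}$$

Increasing $\theta$ slightly, we may take $\theta>0$.

Let $U_\gamma(p)$ be the supremum of $i-\theta t$ over protocols with prior $p$ and hint parameter $\gamma$. The entropy of the posterior is a supermartingale with expected drop $I(\pi)$ at a query, so $i\le h(p)$. Hence $0\le U_\gamma(p)\le\min\{h(p),\omega p\}$. Starting with a query or a hint and then continuing nearly optimally gives

$$U_\gamma(\pi)\ge I(\pi)-\theta+\mathbb EU_\gamma(\pi'),\qquad U_\gamma(\pi)\ge\mathbb EU_\gamma(\pi''),\tag{6}$$

where $\pi''$ is the posterior after a hint.

*Equicontinuity.* The function $\Phi(x_0,x_1)=(x_0+x_1)\,I\big(x_1/(x_0+x_1)\big)$ is nonnegative, concave and homogeneous. It is therefore non-decreasing in each argument. A query node reached with probabilities $a_0,a_1$ under $R=0,1$ contributes $\Phi((1-p)a_0,\,pa_1)$ to the yield.

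So changing the log-odds of $p$ by at most $x$ changes the yield and the cost of a fixed tree by factors in $[e^{-x},e^x]$. Only trees with $\theta t\le i\le1$ matter in the supremum. It follows that $U_\gamma$ changes by at most $e^x-e^{-x}$. Together with $0\le U_\gamma\le h$, this makes the family equicontinuous on $[0,1]$. Let $U$ be a uniform limit along a sequence $\gamma\to0$.

*Concavity.* A hint moves the log-odds by $\pm\gamma$, and $\mathbb E\pi''=\pi$. Consider the piecewise linear interpolation of $U_\gamma$ at the points with log-odds in $\gamma\mathbb Z$. The second inequality in (6) says that it is concave. Hence $U$ is concave.

Since $U$ is continuous and vanishes at $0$ and $1$,

$$U(\pi)=\int G(\pi,a)\,\varrho(da),\qquad \varrho=-U''\ge0 .$$

We have $U(p)\le\omega p$, and $G(p,a)/p\uparrow1-a$ as $p\downarrow0$. Therefore $\int(1-a)\,\varrho(da)\le\omega$. The first inequality in (6) passes to the limit and gives

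$$1-\theta|\nu|\le\int\big(U(\pi)-\mathbb EU(\pi')\big)\,\nu(d\pi)=\iint B(\pi,a)\,\nu(d\pi)\,\varrho(da)\le c\,\omega .$$

This contradicts (5). ∎

## Appendix C: Proof of Proposition 3

Fix a protocol with parameters $(p,t,i)$ and depth at most $r$. Draw its hints $Z_1,\dots,Z_r$ in advance and put $Z_{r+1}=R$. A protocol that has stopped is regarded as taking the remaining hints. Let $Y_k$ be the string of responses received after $Z_{k-1}$ and before $Z_k$. By the chain rule,

$$i=\sum_{k=1}^{r+1}I(R;Y_k\mid Z^{k-1},Y^{k-1}).$$

Put $I_k=I(Z_k;Y^k\mid Z^{k-1})$. We claim that $\sum_kI_k=i$. Expand $H(Z^{r+1},Y^{r+1})$ first in chronological order, and then with all the $Z_k$ first:

$$\sum_k\big[H(Y_k|Z^{k-1},Y^{k-1})+H(Z_k|Z^{k-1},Y^k)\big]=\sum_k\big[H(Z_k|Z^{k-1})+H(Y_k|R,Z^{k-1},Y^{k-1})\big].$$

The right side uses that $Y_k$ is independent of the unused hints, given $R$ and the past. Rearranging proves the claim.

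*The code.* Fix $\delta'>0$ and a length $N$. A message is $(u_1,\dots,u_{r+1})$, where $u_k$ takes $K_k=\lceil e^{N(I_k-\delta')}\rceil$ values. For each prefix $u^k$ and each position, independently draw a symbol from $P_{Z_k|Z^{k-1}}$, given the symbols of the shorter prefixes at that position. The codeword is the last layer.

*The reader.* In round $k$, the reader has decoded $u^{k-1}$. At every position it runs the protocol up to its $k$th hint, using the decoded layers as the earlier hints. It then chooses the $u_k$ that maximizes the sum over positions of

$$\imath_k=\log\frac{P(Y^k\mid Z^k)}{P(Y^k\mid Z^{k-1})}.$$

To bound the probability of a first error, supply the reader with the correct prefixes. The positions are then independent copies of the protocol. By Hoeffding's inequality, the true $u_k$ scores at least $N(I_k-\delta'/2)$, except with probability $e^{-\Omega(N)}$.

The layer of a wrong $u_k$ is independent of $Y^k$ given $Z^{k-1}$, so it has $\mathbb Ee^{\imath_k}=1$ at each position. It reaches the same score with probability at most $e^{-N(I_k-\delta'/2)}$. There are at most $e^{N(I_k-\delta')}$ wrong values, so round $k$ fails with probability $e^{-\Omega(N)}$.

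Abort if more than $N(t+\delta')$ queries are needed, and count a word with more than $N(p+\delta')$ ones as an error. Both events have probability $e^{-\Omega(N)}$. Fix a code with exponentially small average error, and discard the worse half of its messages. At least $\frac12e^{N(i-(r+1)\delta')}$ words remain. Each satisfies the weight bound and has exponentially small error probability.

Apply this to each protocol in Proposition 2 with $N=\lceil v_b\ell\rceil$, and concatenate the codes. The inequalities in Proposition 2 are strict. So for small $\delta'$ and large $K$, the product code has at least $K$ words and meets all the stated bounds. ∎

## Appendix D: Proof of Theorem 1

Give group $j$ the *type* $k$, where $k\le r$ is the least index with $p_j\ge e^{-s_k}$. If there is no such index, its type is $r+1$. The groups of type $k\le r$ have total mass $\sum p_j=w_k$.

We add disclosures that the attack ignores. Maintain a *stage*, initially $1$. A query is *ordinary* if the type of its group is at most the current stage, and *early* otherwise. At an early query, the true membership is disclosed along with the response. If the victim is a member, the stage jumps to the type of that group.

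Let $\mathcal F_t$ contain the attacker's randomness, the responses and the disclosures. All posteriors refer to this filtration. Let $\pi_t$ be the posterior probability, just before query $t$, that the victim is in the queried group.

Let $\nu_k$ be the expected occupation measure of $\pi_t$ over ordinary queries of groups of type $k$. Put $i_k=\int I\,d\nu_k$. Summing (1) over these groups gives $\int B(\pi,a)\,d\nu_k\le w_k(1-a)$. Hence $|\nu_k|\ge i_kT(w_k/i_k)$. Since $\sum_k|\nu_k|\le\overline Q$, the first assertion follows.

An ordinary query lowers the posterior entropy of $M$ by $I(\pi_t)$ in expectation, and an early query lowers it by $h(\pi_t)$. The stage jumps at most $r$ times, so $\mathbb E\sum_{\rm early}\pi_t\le r$. For every $z>0$,

$$h(\pi)\le\pi\log(e/\pi)\le\pi\log(1/z)+z .$$

Taking $z=1/(1+\overline Q)$ gives

$$\mathbb E\sum_{\rm early}h(\pi_t)\le r\log(1+\overline Q)+1 .\tag{7}$$

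Let $\sigma_k$ be the first time at which the stage exceeds $k$, or $Q$ if this never happens. Define a set $A$ as the group that caused this jump in the first case, and as the named user in the second. Then $A$ is $\mathcal F_{\sigma_k}$-measurable, $|A|\le me^{-s_k}$, and $P(M\in A)\ge1-\epsilon$.

Any distribution $\rho$ on $[m]$ satisfies $L-H(\rho)\ge\rho(A)s_k-\log2$. So the expected entropy drop by time $\sigma_k$ is at least $(1-\epsilon)s_k-\log2$. Up to that time, every ordinary query concerns a group of type at most $k$. The drop is therefore at most $\sum_{l\le k}i_l$ plus the bound in (7). This proves the second assertion. ∎

## Appendix E: Proof of Theorem 2

### Lower bound

We may assume that $\overline Q\le T(c_0)L$, since otherwise $\overline Q\ge\Gamma$. Then $\log(1+\overline Q)=o(L)$. Fix $r$ with $\delta:=\epsilon+2/r<1$, and apply Theorem 1 with $s_k=kL/r$.

Lay intervals of lengths $i_1,\dots,i_r$ end to end, and set $c(y)=w_k/i_k$ on the $k$th interval. For $y\le(1-\delta)L$, choose $k$ with

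$$y+(\epsilon+1/r)L\le s_k\le y+\delta L .$$

For large $m$, Theorem 1 gives $\sum_{l\le k}i_l\ge y$. So $c$ is defined on $[0,(1-\delta)L]$, and

$$\int_0^yc\le\Lambda(y+\delta L),\qquad \int_0^{(1-\delta)L}T(c(y))\,dy\le\overline Q .$$

For $0<\xi\le1$, define $\tilde c(s)=\xi c_0$ when $s\le\delta L$, and $\tilde c(s)=(1-\xi)c(s-\delta L)+\xi c_0$ otherwise. By (A1),

$$\int_0^s\tilde c\le(1-\xi)\Lambda(s)+\xi c_0s\le\Lambda(s)+C_0 .$$

Thus $\tilde c$ is feasible in (3). Convexity of $T$ gives

$$\Gamma\le\overline Q+\big(\delta T(\xi c_0)+\xi T(c_0)\big)L .$$

Let $m\to\infty$, then $r\to\infty$, and optimize over $\xi$.

### Upper bound

**Step 1: A schedule with slack.** Fix $\xi\in(0,1)$ and put $\kappa=\xi c_0/2$. Take $c(\cdot)$ feasible in (3) with value at most $\Gamma+1$. By Proposition 1(2) we may assume that $c\le c^*$. Put $\tilde c=(1-\xi)c+\kappa$. By (A1) and convexity,

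$$\int_0^s\tilde c\le\Lambda(s)+C_0-\kappa s,\qquad \int_0^LT(\tilde c)\le\Gamma+1+\xi T(c_0/2)L .\tag{8}$$

Apply Proposition 3, with $\delta=\min\{\kappa/8,\xi\}$, to the finitely many multiples of $\kappa/4$ in $[\kappa,c^*+2\kappa]$. Let $A_1$ and $\chi$ be common constants for these codes, and put $\eta=\min\{1,\kappa/(8A_1)\}$.

**Step 2: An initial partition.** Let $J=\lceil\sqrt L\rceil$ and $\sigma=\sum_{j\le J}p_j$, with $p_j=0$ for $j>n$. If $p_J\ge L^{-1/4}$, then $\sigma\ge L^{1/4}$. Otherwise $\sigma\ge\Lambda(\frac14\log L)$. In both cases, for large $m$,

$$\tfrac{c_0}5\log L\le\sigma\le J .$$

Put $K=\lceil e^{A\sigma}\rceil$ and $\ell=\log K$. Choose the constant $A$ so large that

$$e^{-\chi\ell}\le L^{-2},\qquad \kappa\ell/4>\sigma+C_0 .\tag{9}$$

Note that $\ell\to\infty$, $\ell\le(A+1)\sigma$, and $\ell=O(\sqrt L)$.

Choose the first $J$ groups independently and uniformly with their prescribed sizes. Call two users equivalent if they agree on these groups. Put $\delta_1=e^{-6(A+1)}$. By (A2), the number of these groups that have $p_j\le\delta_1$ and contain a given user has mean $\sigma-O(1)$. Its variance is at most $\sigma$, so it is at least $\sigma/2$ with probability $1-o(1)$.

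Given such a user's memberships, the expected number of other equivalent users is at most $m\delta_1^{\sigma/2}\le me^{-3\ell}$. By Markov's inequality, we can fix these groups so that all but $o(m)$ users lie in equivalence classes of size at most $me^{-2\ell}$. Keep these classes. Victims outside them are counted as errors.

**Step 3: The hierarchy.** There are levels $k=1,\dots,k^*$, where $k^*=\lceil L/\ell\rceil-2$. At each level, split every class as evenly as possible into $K$ subclasses, and drop the empty ones. At the start of level $k$, classes have size at most

$$N_k=\lceil me^{-(k+1)\ell}\rceil\le2me^{-(k+1)\ell}.$$

After level $k^*$ they are singletons.

Let $\bar c_k$ be the average of $\tilde c$ over $[(k-1)\ell,k\ell]$. Let $c_k$ be $\bar c_k$ rounded up to a multiple of $\kappa/4$. At level $k$, label the subclasses of each class by distinct words of the code for $c_k$.

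**Step 4: Packing into the prescribed groups.** An *item* of level $k$ is a pair consisting of a code position and a class $\mathcal C$. Its members are the users in $\mathcal C$ whose word has a one at that position. Its *load* is its number of members plus $\eta|\mathcal C|$. Each load is at most $2N_k$, and the total load of level $k$ is at most

$$m\big(c_k+\kappa/8+\eta A_1\big)\ell\le m(\bar c_k+\kappa/2)\ell .$$

List the items of a level by position, and within each position by class, always in the same order of classes. Go through the groups $J+1,J+2,\dots$ in order. Give group $j$ consecutive items for as long as their total load stays at most $d_j$. Start a new group at each new level.

We claim that level $k$ uses only groups with $p_j\ge e^{-k\ell}$. Suppose that this first fails at level $k$. Then all such groups with $j>J$ have been used up, and their mass is at least $\Lambda(k\ell)-\sigma$.

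On the other hand, each of them is filled to a fraction at least $1-4e^{-\ell}$, apart from at most one group per level. For large $m$, their mass is therefore at most

$$\frac{\sum_{l\le k}(\bar c_l+\kappa/2)\ell}{1-4e^{-\ell}}+k\ \le\ \int_0^{k\ell}\tilde c+\tfrac34\kappa k\ell\ \le\ \Lambda(k\ell)+C_0-\tfrac14\kappa k\ell\ <\ \Lambda(k\ell)-\sigma .$$

Here we used that $\tilde c$ is bounded and $\ell\to\infty$, then (8), and then (9). This contradiction proves the claim.

By (A2), $p_j\le\eta/4$ for all $j>J$ and large $m$. So the classes of the items in one group contain at most $m/4$ users, counted with multiplicity. All classes together contain more than $m/2$ users. Since the items in a group are consecutive, no class occurs twice among them.

Let group $j$ consist of the members of its items. Pad it to size exactly $d_j$ with users outside the classes of those items; at least $3m/4$ such users are available. Choose the unused groups arbitrarily. The network now has exactly the prescribed sizes. For a victim in class $\mathcal C$, querying the group that holds an item of $\mathcal C$ queries the corresponding position of her word.

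**Step 5: The attack.** Query each of the first $J$ groups $O(\log L)$ times. This finds the victim's initial class with error probability $o(1)$ and costs $o(L)$ queries. Then descend the hierarchy, using the reader of Proposition 3 at each level. By (9), the total error probability is $o(1)$.

By monotonicity of $T$, Jensen's inequality and (8), the number of queries is at most

$$o(L)+\sum_{k\le k^*}(T(c_k)+\xi)\ell\le\Gamma+\xi\big(T(c_0/2)+1\big)L+o(L).$$

Since $\xi$ is arbitrary, the upper bound follows. ∎

## Appendix F: Proof of Theorem 3

### A one-sided test

We first record the standard facts that we need [16]. Put $V_y(x)=\inf_\tau\mathbb E_0[xX_\tau+y\tau]$. Then $g(y)=V_y(1)$, $\;V_y(x)=yV_1(x/y)$, and

$$V_y(x)=\min\{x,\ y+\mathbb E_0V_y(xX_1)\}.$$

Since $\rho:=\mathbb E_0\sqrt{X_1}<1$, we have $P_0(xX_k>1)\le\sqrt x\,\rho^k$. So the first time at which $xX_k\le1$ has mean at most $C(1+\log_+x)$, where $C$ depends only on the channel. Hence

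$$V_y(x)\le\min\{x,\ 1+Cy(1+\log_+x)\}.\tag{10}$$

The function $V_1$ is concave and equals $x$ on $[0,1]$. So $\{x:V_1(x)=x\}$ is an interval $[0,x_0]$ with $1\le x_0<\infty$. Let $\tau_y=\min\{k:X_k\le x_0y\}$. The process $V_y(X_k)+yk$, stopped at $\tau_y$, is a martingale. Fatou's lemma then shows that $\tau_y$ attains $g(y)$.

The function $F$ is concave and non-decreasing, and tends to $1$ at infinity. Stopping when $X_k\le\theta$ shows that $F(\theta)\le g(\theta)=O(\theta(1+\log_+(1/\theta)))$. Since $F'(\theta)\le F(\theta)/\theta$, the integral $\Upsilon$ is finite. Finally,

$$\psi(z)=\int_0^\infty(F'(\theta)-z)_+\,d\theta .$$

This gives $\int_0^\infty\psi=\Upsilon$ and $\psi(0+)=1$.

### Lower bound

Fix $\theta,z>0$ and put $t=\lfloor zm\rfloor$. Let $d(u)$ be the size of the largest group containing user $u$, with $d(u)=1$ if there is none. Put $y_u=\theta/d(u)$.

Run the attack for at most $t$ queries, with all responses drawn from $W_0$. Let $\tau^u$ count the queries of groups containing $u$, and let $X^u$ be the product of their likelihood ratios. A query of group $j$ adds $\sum_{u\in\mathcal R_j}y_u\le\theta$ to $\sum_uy_u\tau^u$. Hence $\sum_uy_u\tau^u\le\theta t$.

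By the recursion for $V$, the process $V_{y_u}(X^u)+y_u\tau^u$ is a submartingale along this run. By (10), $V_y(x)\le\min\{x,\sqrt m\}+o(1)x$, uniformly in $x$ and in $y\le\theta$. Also $\mathbb E_0X^u\le1$. Therefore

$$\frac1m\sum_u\mathbb E_0\min\{X^u,\sqrt m\}\ge\frac1m\sum_ug(y_u)-\theta z-o(1).$$

Let $A_u$ be the event that the attack names $u$ within $t$ queries. A change of measure gives

$$P(A_u^c\mid M=u)\ge\mathbb E_0[X^u;A_u^c]\ge\mathbb E_0\min\{X^u,\sqrt m\}-\sqrt m\,P_0(A_u).$$

The events $A_u$ are disjoint. Averaging over $u$, we obtain

$$P(Q>zm)+P(\text{error})\ge\frac1m\sum_ug(y_u)-\theta z-o(1),\tag{11}$$

where the $o(1)$ term is uniform over networks and attacks.

For $k\ge2$, at most $\sum_{d_j\ge k}d_j$ users have $d(u)\ge k$. Since $g(\theta/k)$ is bounded and non-increasing in $k$, (4) shows that the average in (11) is at least $F(\theta)-o(1)$. Optimizing over $\theta$ gives $\liminf P(Q>zm)\ge\psi(z)-\epsilon$. Integrate over $z$ and apply Fatou's lemma.

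### Upper bound

*The network.* Take the longest initial sequence of groups with total size at most $m$, and make them disjoint. Call this the first layer. Form a second layer in the same way from the following groups, and place it by a uniformly random permutation of the users. The other groups are arbitrary.

By (4), all groups after the first layer have bounded size. Since $\lambda_1>2$, each layer covers all but $O(1)$ users. The size of the victim's first-layer group converges in distribution to $D$. So we can fix the permutation such that, with probability $1-o(1)$, this group has at most $m^{1/3}$ members and no other user shares both of the victim's groups.

Once the first-layer group is found, query the second-layer group of each of its members $O(\log m)$ times. Give up if it has more than $m^{1/3}$ members. This identifies the victim with error probability $o(1)$ and costs $o(m)$ queries.

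*The search.* It remains to find the first-layer group. Fix $\theta_1>\dots>\theta_r>0$. In round $i$, visit the first-layer groups in a fresh uniformly random order. Query a group of size $d$ until its accumulated likelihood ratio is at most $x_0\theta_i/d$ or at least $m^2$. In the latter case, accept the group and end the search. Give up after round $r$.

The probability of accepting some wrong group is at most $1/m$, by the maximal inequality for nonnegative supermartingales. Under $W_1$, the likelihood ratio after $k$ queries is below $m^2$ with probability at most $m\rho^k$. So the victim's group receives $O(\log m)$ queries in expectation.

With $D$ independent of the responses, put $z_0=0$, $f_0=1$, and

$$z_i=\mathbb E_0\big[\tau_{\theta_i/D}/D\big],\qquad f_i=\mathbb E_0\big[X_{\tau_{\theta_i/D}}\big].$$

By a change of measure, the victim's group reaches its $i$th lower threshold without being accepted with probability at most $f_i+o(1)$. The function $d\mapsto\mathbb E_0\tau_{\theta_i/d}/d$ is bounded. So a complete round $i$ costs at most $m(z_i-z_{i-1})+o(m)$ expected queries of wrong groups.

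A wrong group precedes the victim's group in that round with probability $1/2$, independently of the responses. Hence

$$\limsup\frac{\overline Q}m\le\sum_{i=1}^r(z_i-z_{i-1})\frac{f_{i-1}+f_i}2,\tag{12}$$

and the error probability is at most $f_r+o(1)$.

Optimality of $\tau_y$ gives $F(\theta)\le f_i+\theta z_i$ for all $\theta$, with equality at $\theta_i$. Therefore $f_i=\psi(z_i)$, and $-\theta_i$ is a subgradient of the convex function $\psi$ at $z_i$. Also $z_1\le1/\theta_1$ and $f_r\le F(\theta_r)$.

The first term of (12) is at most $1/\theta_1$. For $i\ge2$, the $i$th term exceeds $\int_{z_{i-1}}^{z_i}\psi$ by at most $(\theta_{i-1}-\theta_i)(z_i-z_{i-1})^2$. So the right side of (12) is at most

$$\Upsilon+\frac1{\theta_1}+z_r^2\max_{i\ge2}(\theta_{i-1}-\theta_i).$$

Choose the last threshold so that $F(\theta_r)<\epsilon$. Then take $\theta_1$ large and the mesh small. This gives $\limsup Q^\circ_\epsilon/m\le\Upsilon$. ∎
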